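# The price of convexity in quantum score matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical score matching and pseudo-likelihood fit a Gibbs distribution with an objective that is an average over the data, is convex in the couplings, and avoids the partition function. Dong and Leng recently constructed a quantum objective with the first and third properties, and proved it convex at high temperature. We show that redesigning the objective cannot remove the temperature restriction.

Consider any loss that is the single-copy expectation of an observable of norm at most one, is minimized at the true Hamiltonian, and detects the sign of a one-qubit field with an inverse-polynomial gap. Take $n$-qubit Ising models with transverse and longitudinal fields on bounded-degree graphs. If the loss is convex at inverse temperature $\beta\ge C\log n$, then evaluating it is NP-hard, even on classical Hamiltonians and classical data. It must also couple the fields at every pair of sites. For $\beta\ge n^3$, both conclusions hold if the loss merely never increases along straight paths to the target.

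For three-local models of growing overlap degree $D$, convex losses are already hard at $\beta=O(\log D/D)$. This is within a logarithm of the regime in which the partition function itself is tractable. The case of constant temperature together with constant degree remains open.

## 1 Introduction

Score matching owes much of its usefulness to three properties [2]. Its objective is an expectation over the data, so it can be estimated one sample at a time. It contains no partition function, so it is cheap to evaluate. For exponential families it is convex, so it can be minimized from any starting point. Pseudo-likelihood [3] and interaction screening [4] offer the same three properties for Ising models, at every temperature and on every graph. Can one objective offer all three for quantum Gibbs states?

The work of Dong and Leng [1] brings this question into focus, because each objective discussed there gives up a different property.

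| Objective | Linear in the data state | Convex | Avoids the partition function |
|---|---|---|---|
| Log-likelihood [5] | yes | yes | no |
| Symmetric score matching [1, Sec. 2] | yes | proved at high temperature | yes |
| Bogoliubov–Kubo–Mori score matching [1, App. A.2] | no | yes | yes |

For the symmetric score, they estimate gradients at cost polynomial in $n$ and $\beta$ for every $\beta$. Their Hessian bound gives convexity for $\beta\le1/\mathrm{poly}(k,D)$, where $k$ is the weight of the Pauli terms and $D$ is their overlap degree. They suggest that other operator orderings and derivation frames may improve the optimization.

The closest negative result we know is due to Shukla, Jayakumar and Lokhov [6], who exhibit a local minimum of their particular operator score-matching loss. That example leaves every other loss available. Losses that are linear in the data and minimized at the truth are called proper scoring rules [7]. Classically, many of them need no normalization [8]. Quantum proper scoring rules have been characterized [9, 10], but those results do not address the cost of convexity in the Hamiltonian.

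Gibbs-state learning itself is tractable for bounded locality and degree at every fixed temperature [11]. On lattices, the stationarity test [12] leads to an algorithm of cost $\widetilde O(ne^{O(\beta)}/\varepsilon^2)$ [13], which is polynomial even at $\beta=O(\log n)$. A lower bound must therefore use the shape of the objective.

In this paper, we prove such a lower bound through a rigidity theorem. A classical convex loss can be sensitive to the relative weight of neighboring configurations while ignoring that of distant ones. This is how it avoids normalization. Once the model includes transverse fields, convexity forces the two sensitivities to agree. The loss evaluated at a local energy minimum then reveals whether a lower configuration exists anywhere.

### 1.1 Summary of main theoretical results

We absorb $\beta$ into the Hamiltonian and write $K=\beta H(\theta)$ and $\rho_K=e^{-K}/\operatorname{Tr}e^{-K}$. A *loss* has the form $\operatorname{Tr}(\sigma\mathcal L(K))$, as in the quantum Hyvärinen formula of [1], and is scaled so that $\|\mathcal L(K)\|\le1$. It is *consistent* if the true Hamiltonian is among its minimizers. Its *signal* is the amount by which it increases when the field on one isolated qubit is given the wrong sign. Some assumption on the signal is needed to exclude the constant loss.

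**Theorem 1 (Hardness of convex losses, informal).** *Fix $p$, and consider Ising models with transverse and longitudinal fields on graphs of a sufficiently large constant degree. If $\beta\ge C_p\log n$, every consistent convex loss with signal at least $n^{-p}$ is NP-hard to evaluate to inverse-polynomial accuracy. If $\beta\ge C_pn^2\log^5n$, convexity may be weakened to the requirement that the loss never increases along a straight path to the target.*

These hypotheses are needed only for data drawn from the model, and only up to a small inverse-polynomial error. The hard inputs are classical, although pseudo-likelihood is convex and efficient on the classical submodel. The formal result is Theorem 10.

Our second result needs no complexity assumption, and applies even to a chain.

**Theorem 2 (Convex losses are nonlocal, informal).** *Under the same hypotheses, on any large connected graph of bounded degree, the loss couples every two sites. Its mixed second difference in their longitudinal fields is somewhere at least one twentieth of its signal.*

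For the log-likelihood, this mixed difference comes entirely from the partition function. The formal result is Theorem 9.

Finally, we bound how far the convexity threshold of [1] can be raised.

**Theorem 3 (Temperature threshold, informal).** *There are three-local Pauli models, with overlap degree $D$ of the order of the square root of the number of qubits, on which every consistent convex loss with inverse-polynomial signal is NP-hard to evaluate at $\beta=O(\log D/D)$. The implied constant depends on the exponent of the signal.*

For fixed locality, the partition function can be approximated in polynomial time when $\beta$ times the largest total interaction strength at a site is below a constant [14, 15]. Hence the log-likelihood is convex and efficient for $\beta\le c/D$. Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no loss covered by Theorem 3 improves this threshold by more than a logarithm.

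## 2 Losses for Gibbs-state learning

### 2.1 Model and hypotheses

Let $G$ be a connected graph on $[n]$, with $n\ge2$, edge set $\mathcal E$ and maximum degree $\Delta$. Let $\mathcal H_\beta(G)$ be the set of Hamiltonians

$$K=\sum_i\big(h_i^xX_i+h_i^zZ_i\big)+\sum_{ij\in\mathcal E}J_{ij}Z_iZ_j$$

with all coefficients in $[-\beta,\beta]$. Hamiltonians that differ by a multiple of $I$ are identified. We identify a pure state with its projector, and a bit string with the corresponding basis state.

**Definition 1.** A *loss* is a map $\mathcal L$ from $\mathcal H_\beta(G)$ to Hermitian $n$-qubit operators of norm at most one. Write $\ell(\sigma,K)=\operatorname{Tr}(\sigma\mathcal L(K))$, and for a target $K^*$ write $\ell^*(K)=\ell(\rho_{K^*},K)$. With *slack* $\eta$, the loss is

- *consistent* if $\ell^*(K^*)\le\ell^*(K)+\eta$;
- *convex* if $\ell^*\big(\tfrac12(K_1+K_2)\big)\le\tfrac12\big(\ell^*(K_1)+\ell^*(K_2)\big)+\eta$;
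- *monotone* if $\ell^*(K')\le\ell^*(K)+\eta$ whenever $K'$ lies on the segment from $K$ to $K^*$.

Each condition ranges over all Hamiltonians in $\mathcal H_\beta(G)$. For $\beta\ge1$, the *signal* is

$$\gamma=\ell(\rho_{K_+},K_-)-\ell(\rho_{K_+},K_+),\qquad K_\pm=\pm Z_1-\beta\sum_{i\ge2}Z_i .$$

The loss may depend on $G$ and $\beta$ in any way, and it need not be continuous. A monotone loss is consistent.

For the symmetric score with the single-qubit frame, the random-time formula of [1] gives $\|S_a\|\le\|[K,A_a]\|=O(\Delta\beta)$. Its unscaled signal is $8\tanh^2(1)$. After scaling, it is therefore a consistent loss with $\gamma=\Omega\big(1/(n\Delta^2\beta^2)\big)$.

Throughout, $C$ is a sufficiently large absolute constant, and constants in $O(\cdot)$ are absolute. We fix an integer $L\ge\max(n^5,C)$ and put

$$\eta=L^{-2},\qquad b=\lceil3\log L\rceil .$$

We work under either of two hypotheses.

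- **(A)** The loss is consistent and convex with slack $\eta$, and $\beta\ge C\Delta\log L$.
- **(B)** The loss is monotone with slack $\eta$, and $\beta\ge Cn^2\log^5L$.

The Hamiltonians used under these hypotheses have coefficients $O(\Delta b)$, except in Lemma 8, where they are $O(n^2b^5)$. The bounds on $\beta$ place them in the model.

### 2.2 Regret and mixing cost

For $\sigma\succeq0$, not necessarily normalized, define the optimal loss and the *regret* by

$$F(\sigma)=\inf_K\ell(\sigma,K),\qquad R(\sigma,K)=\ell(\sigma,K)-F(\sigma).$$

As an infimum of linear functions, $F$ is positively homogeneous, concave, superadditive and $1$-Lipschitz in trace norm. Thus $R(\cdot,K)$ is nonnegative, homogeneous, convex and $2$-Lipschitz. Consistency gives

$$\|\rho_K-\sigma\|_1\le\eta\quad\Longrightarrow\quad R(\sigma,K)\le3\eta.\tag{1}$$

**Definition 2.** The *mixing cost* of two pure states $u,w$ is

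$$\mu(u,w)=F(u+w)-F(u)-F(w).$$

A Hamiltonian $K$ *realizes* $(u,w,s)$ if $\big\|\rho_K-\frac{su+w}{1+s}\big\|_1\le\eta$.

The mixing cost is symmetric, lies in $[0,4]$, and is $2$-Lipschitz in each argument. It measures how strongly the loss reacts to the relative weight of $u$ and $w$. The following lemma is an approximate form of Savage's representation of proper scoring rules [7].

**Lemma 4.** *Assume (A) or (B).*

*(a) If $1\le c\le2$ and $K_k$ realizes $(u,w,ck/L)$ for $k=1,\dots,L$, then*

$$\frac{\mu(u,w)}c-\frac{11}L\le\frac1L\sum_{k=1}^LR(u,K_k)\le\mu(u,w)+\frac9L .$$

*(b) If $K$ realizes $(u,w,1/L)$, then $R(u,K)\ge\mu(u,w)-3/L$.*

**Lemma 5.** *Under (A) or (B), $\mu(0^n,10^{n-1})\ge\gamma/9-4\eta$.*

Both lemmas are proved in Appendix A.

We also use one elementary estimate. Suppose $0\preceq\omega\preceq e^{-K}$ and $\operatorname{Tr}e^{-K}\le(1+e^{-b})^n\operatorname{Tr}\omega$. Then

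$$\Big\|\rho_K-\frac{\omega}{\operatorname{Tr}\omega}\Big\|_1\le2\big(1-(1+e^{-b})^{-n}\big)\le2ne^{-b}\le\eta.\tag{2}$$

## 3 Rigidity of convex losses

Call two bit strings a *connected pair* if the sites where they differ form a nonempty connected set in $G$. Both $(0^n,10^{n-1})$ and $(0^n,1^n)$ are connected pairs.

**Theorem 6 (Rigidity).** *Let $(x,y)$ and $(x',y')$ be connected pairs. Under (A),*

$$|\mu(x',y')-\mu(x,y)|=O(nL^{-1/5}).$$

*Under (B),*

$$\mu(x',y')\le2\mu(x,y)+O(nL^{-1/5}).$$

We change the pair one site at a time. At each site, we rotate the qubit continuously in one branch of a two-state mixture while holding the other branch fixed. As in quantum Zeno dragging [16], a step of size $\epsilon$ has a cost of order $\epsilon^2$, so many small steps cost almost nothing.

### 3.1 Rotating one branch

Fix a site $i$. Let $x,y$ be strings on the other $n-1$ sites that differ exactly on a connected set $W$, and suppose that $W$ contains a neighbor $j$ of $i$. Let $N_k$ project qubit $k$ onto the value opposite to $x_k$, and put

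$$P=\sum_{k\notin W\cup\{i\}}N_k+\sum_{\substack{kl\in\mathcal E\\k,l\in W}}(N_k-N_l)^2,\qquad N=N_j.\tag{3}$$

Then $P$ vanishes exactly on $x$ and $y$, and $N$ equals $0$ on $x$ and $1$ on $y$.

For real $z$, write $\langle z\rangle=\sqrt{1+z^2}$ and

$$Q_z=\langle z\rangle I-X_i-zZ_i .$$

The eigenvalues of $Q_z$ are $0$ and $2\langle z\rangle$. Its one-qubit ground state $\phi_z$ has Bloch vector $(1,0,z)/\langle z\rangle$, so

$$\|\phi_z-\phi_{z'}\|_1\le|\arctan z-\arctan z'|.\tag{4}$$

The limits at $z=+\infty$ and $z=-\infty$ are the two basis states. Define

$$u_z=x\otimes\phi_z,\qquad w_v=y\otimes\phi_v,\qquad f(z,v)=\mu(u_z,w_v).$$

The four *corner values* $f(\pm\infty,\pm\infty)$ are the mixing costs of the four ways to complete $x$ and $y$ at site $i$.

For fixed $z$, consider

$$K(s,g,v)=bP+(\log s)N+g\big((I-N)Q_z+NQ_v\big).\tag{5}$$

Its only off-diagonal term is $-gX_i$, and its two-site terms lie on edges of $G$. Put $g_0=2b/\langle z\rangle$, and call $v$ *balanced* with $z$ if $\langle z\rangle/3\le\langle v\rangle\le3\langle z\rangle$.

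Suppose that $v$ is balanced, $g_0\le g\le2g_0$ and $1/L\le s\le2$. Then $K(s,g,v)$ has coefficients $O(\Delta b)$, and

$$K(s,g,v)\ \text{ realizes }\ (u_z,w_v,s).\tag{6}$$

To verify (6), fix the value of $N$. An eigenstate is then specified by $n-1$ binary choices: the values of $N_k$ outside $W\cup\{i\}$, the values of $(N_k-N_l)^2$ on a spanning tree of $W$, and the level of qubit $i$. Each nonzero choice costs energy at least $b$. So (2) applies with $\omega=u_z+w_v/s$.

### 3.2 Convexity equalizes the corners

The midpoint of two fields points closer to the stronger one, whereas the convexity inequality weighs the two equally. By Lemma 4, the averaged regret is nearly independent of the field strength. This mismatch rules out any first-order dependence on the field direction.

**Lemma 7.** *Under (A), any two corner values differ by $O(bL^{-1/4})$.*

*Proof.* Let $m\ge0$ be an integer and let $|z|\in\{m,m+1\}$. Let $[v_0,v_1]$ be either $[m,m+1]$ or $[-m-1,-m]$. Every $v$ within distance one of this interval has $\big||v|-|z|\big|\le2$, and is therefore balanced with $z$.

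Take $\epsilon=\pm L^{-1/2}$ and $v\in[v_0,v_1]$. Expanding (5) gives the exact identity

$$\tfrac12K(s,g_0,v-2\epsilon)+\tfrac12K(s,2g_0,v+\epsilon)=K\big(se^\tau,\tfrac32g_0,v\big),\tag{7}$$

where

$$\tau=\frac{g_0}2\big(\langle v-2\epsilon\rangle+2\langle v+\epsilon\rangle-3\langle v\rangle\big).$$

The second derivative of $\langle\cdot\rangle$ lies in $[0,1]$. Hence $0\le\tau\le3b/L\le\log2$.

By (2), $u_z$ is within $\eta$ of the Gibbs state of $b\sum_{k\ne i}N_k+g_0Q_z$. Therefore $R(u_z,\cdot)$ satisfies the midpoint inequality with slack $3\eta$. Apply this inequality to (7) and average over $s=k/L$, $k=1,\dots,L$. By (6) and Lemma 4(a),

$$e^{-\tau}f(z,v)-\frac{11}L\le\frac{f(z,v-2\epsilon)+f(z,v+\epsilon)}2+\frac9L+3\eta .$$

Since $f\le4$, it follows that

$$2f(z,v)-f(z,v-2\epsilon)-f(z,v+\epsilon)\le O(b/L).\tag{8}$$

By (4), $f(z,\cdot)$ is $2$-Lipschitz. Thus, for every shift $t$,

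$$\int_{v_0}^{v_1}\big(f(z,v+t)-f(z,v)\big)\,dv=t\big(f(z,v_1)-f(z,v_0)\big)+O(t^2).$$

Integrating (8) now gives $\epsilon\big(f(z,v_1)-f(z,v_0)\big)\le O(b/L)$. Both signs of $\epsilon$ are allowed, so

$$|f(z,v_1)-f(z,v_0)|=O(bL^{-1/2}).$$

Exchanging $x$ and $y$ gives the same estimate in the first argument.

Put $A=\lceil L^{1/4}\rceil$. For any choice of signs, the point $(\pm A,\pm A)$ is reached from $(0,0)$ in $2A$ unit steps that alternate between the coordinates. Each step is of the kind just treated. By (4), passing from that point to the corresponding corner changes $f$ by at most $4/A$. Every corner value is therefore within $O(bL^{-1/4})$ of $f(0,0)$. ∎

Monotonicity gives a multiplicative version, proved in Appendix B.

**Lemma 8.** *Under (B), any two corner values $f_1,f_2$ satisfy $f_2\le e^{0.108/n}f_1+O(nb^3/L)$.*

*Proof of Theorem 6.* Start from a connected pair. While the two strings agree somewhere, choose such a site adjacent to the set where they differ, and flip it in one string. After at most $n-1$ moves, the strings differ everywhere.

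Now take a spanning tree of $G$ rooted at site $1$. Repeatedly remove a non-root leaf and set both strings to $0$ there. After $n-1$ further moves, the pair is $\{0^n,10^{n-1}\}$.

Every move, in either direction, passes between two corners in the setting of Section 3.1. Any two connected pairs are thus joined by at most $4n$ moves.

Under (A), the total error is $O(nbL^{-1/4})$. Under (B), the total factor is at most $e^{0.432}<2$ and the additive error is $O(n^2b^3/L)$. Both errors are $O(nL^{-1/5})$, because $b=O(\log L)$ and $n\le L^{1/5}$. ∎

## 4 Lower bounds for learning objectives

Fix an integer $p\ge1$. Call a loss *$p$-admissible* if $\gamma\ge n^{-p}$ and (A) or (B) holds with $L=n^{5p+10}$. For all sufficiently large $n$, Lemma 5 and Theorem 6 give

$$\mu(x,y)\ge\frac\gamma{18}-O(n^{-p-1})\ge\frac\gamma{19}$$

for every connected pair.

Let $(x,y)$ be a connected pair on all $n$ sites, differing on $W$, and let $j\in W$. Define $P$ and $N=N_j$ as in (3), with the first sum now over all $k\notin W$. The spanning-tree count and (2) yield two facts about a diagonal $K$ in the model.

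- **(F1)** If $K\succeq b(P+N)$ and $K$ vanishes at $x$, then $\|\rho_K-x\|_1\le\eta$. By (1), $R(x,K)\le3\eta$.
- **(F2)** If $K\succeq bP-(\log L)N$, with equality at $x$ and $y$, then $K$ realizes $(x,y,1/L)$. By Lemma 4(b), $R(x,K)\ge\gamma/19-3/L$.

### 4.1 Every pair of sites is coupled

**Theorem 9.** *Let $\mathcal L$ be $p$-admissible, with $n$ sufficiently large in terms of $p$. For any sites $i\ne j$, there are a diagonal $K$ and a real $a$ such that the four Hamiltonians below lie in $\mathcal H_\beta(G)$ and*

$$\big\|\mathcal L(K+aZ_i+aZ_j)-\mathcal L(K+aZ_i)-\mathcal L(K+aZ_j)+\mathcal L(K)\big\|\ge\frac\gamma{20}.$$

*Proof.* Take $x=0^n$, $y=1^n$, $N=N_j$ and $t=b+\log L$. For $r,s\in\{0,1\}$, put

$$K_{rs}=(b+t)(P+N_j)-t(rN_i+sN_j).$$

These have the required form with $a=t/2$.

Since $G$ is connected, $N_i\preceq P+N_j$. Hence (F1) applies when $r+s\le1$. Also,

$$K_{11}=bP-(\log L)N_j+t(P+N_j-N_i),$$

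so (F2) applies to $K_{11}$. The term $F(x)$ cancels in the second difference. Its expectation in $x$ is therefore at least $\gamma/19-3/L-6\eta\ge\gamma/20$. ∎

For diagonal $K$, a score $S_a$ of [1] does not depend on the longitudinal fields outside the support of $A_a$, whatever the operator ordering. A $p$-admissible score-matching loss must therefore use a frame in which every two sites share a generator. In particular, the single-qubit symmetric objective of [1] is not monotone at $\beta=n^3$ on any sufficiently large connected graph.

### 4.2 Evaluating the loss is NP-hard

**Theorem 10.** *There is an absolute constant $\Delta_0$ with the following property. Fix $p$, and suppose that a $p$-admissible loss is given on every sufficiently large connected graph of degree at most $\Delta_0$. Then it is NP-hard, under polynomial-time Turing reductions, to estimate $\ell(x,K)$ to additive error $n^{-p}/100$, given the graph, a bit string $x$ and a diagonal $K$ in the model. The same holds with a product Gibbs state of the model in place of $x$.*

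The proof is in Appendix C. It constructs a classical energy for which either $x$ carries almost all the Gibbs weight, or some other configuration has lower energy. In the first case, consistency makes the regret at $x$ negligible. In the second, rigidity makes it large. The lower configuration appears only in the analysis, so the reduction never has to find it.

The reduction uses only a difference of two loss values. For a continuously differentiable loss with polynomially bounded gradients, this difference can be estimated by sampling gradients along a segment. A polynomial-time quantum gradient estimator for such an admissible loss, like that of [1, Theorem 2], would thus imply $\mathsf{NP}\subseteq\mathsf{BQP}$.

### 4.3 Hardness near the high-temperature threshold

We now trade coupling strength for degree. Let $G$ be connected, with degree at most $\Delta_0$, and list its Pauli terms as $P_1,\dots,P_m$, so that $m=\Theta(n)$. For each $\nu\in[m]$, add $n$ ancillas $(\nu,r)$. The *enlarged model* has the terms

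$$Z_{\nu,r}P_\nu,\qquad Z_{\nu,r},\qquad Z_{\nu,r}Z_{\nu,r'}\quad(r<r').$$

It has $\tilde n=\Theta(n^2)$ qubits, weight at most three, and overlap degree $D=\Theta(n)$.

For $K=\sum_\nu\kappa_\nu P_\nu\in\mathcal H_B(G)$, define

$$\widetilde K=\frac1n\sum_\nu\Big(\kappa_\nu\sum_rZ_{\nu,r}P_\nu-2B\sum_rZ_{\nu,r}-2B\sum_{r<r'}Z_{\nu,r}Z_{\nu,r'}\Big).\tag{9}$$

Losses, consistency and convexity are defined on the enlarged model as before. The signal is measured on the images $\widetilde K_\pm$ of $K_\pm\in\mathcal H_B(G)$. By (10) below, their Gibbs states again describe, up to a small error, one qubit in a field $\pm1$ with all other qubits frozen.

**Theorem 11.** *For every $p$ there is a constant $C_p$ such that the following holds with $B=\lceil C_p\log n\rceil$ and any $\beta\ge2B/n$. Every family of consistent convex losses on the enlarged models, with zero slack and signal at least $\tilde n^{-p}$, is NP-hard to evaluate to inverse-polynomial accuracy. For fixed $p$, the threshold $2B/n$ is of order $\log D/D$.*

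*Proof.* The map $K\mapsto\widetilde K$ is affine, and all coefficients of $\widetilde K$ have magnitude at most $2B/n$. The ancilla bits are conserved. In the all-zero ancilla sector, $\widetilde K$ equals $K$ plus a constant.

Flip $t\ge1$ ancillas in block $\nu$. The last two sums in (9) rise by $4Bt(n-t+1)/n$, while the first changes by at most $2Bt/n$ in norm. The net increase is at least

$$\frac{2B}n\,t(n-t+1)\ge B\min(t,n-t+1).$$

There are $\binom nt\le n^{\min(t,n-t+1)}$ ways to choose these ancillas. We use $\operatorname{Tr}e^{-K-V}\le e^{\|V\|}\operatorname{Tr}e^{-K}$ and sum over $t$ in each block. The other sectors then have total weight at most $(1+4ne^{-B})^m-1$ relative to the all-zero sector. Hence

$$\big\|\rho_{\widetilde K}-\rho_K\otimes|0\rangle\langle0|\big\|_1=O(n^2e^{-B}),\tag{10}$$

where $|0\rangle$ is the all-zero ancilla state.

Given a loss $\widetilde{\mathcal L}$ on the enlarged model, put $\mathcal L(K)=\langle0|\widetilde{\mathcal L}(\widetilde K)|0\rangle$. By (10), this loss on $\mathcal H_B(G)$ is consistent and convex with slack $O(n^2e^{-B})$. Its signal is at least $\tilde n^{-p}-O(n^2e^{-B})$. For large $C_p$ and $n$, it is $(2p+1)$-admissible. Evaluating $\widetilde{\mathcal L}$ on $x\otimes|0\rangle\langle0|$ evaluates $\mathcal L$ on $x$, so Theorem 10 applies. ∎

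## 5 Discussion

We have shown that, at sufficiently low temperature, a consistent convex quantum loss with inverse-polynomial signal inherits the nonlocality and the NP-hardness of the partition function. Known objectives show why the main hypotheses are needed.

Without transverse fields, the pseudo-likelihood $\sum_i\log(I+e^{K-X_iKX_i})$ is consistent, convex, local and efficient at every temperature. Without linearity in the data, the Bogoliubov–Kubo–Mori objective is a convex quadratic. Without efficiency, the rescaled log-likelihood $K+\log\operatorname{Tr}e^{-K}$ meets all our conditions.

One can also give up the objective and keep only an update direction. The stationarity residual of [12, 13] is linear in the data and needs no partition function. By positivity of entropy production, its inner product with the parameter error is nonnegative at every temperature. For the gradient of a loss, this is exactly the monotonicity in (B). Our results therefore give a reason to use updates that are not gradients at low temperature.

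Two cases remain open. Our hardness theorem does not cover constant $\beta$ together with constant degree. It also does not cover losses whose norm exceeds their signal by a factor $e^{c\beta}$ with $c$ a large constant, as can happen for the endpoint orderings $\lambda\in\{0,1\}$ of [1, 6].

# Appendices

## A Properties of the mixing cost

*Proof of Lemma 4.* For $s\ge0$, put

$$\psi(s)=F(su+w)-sF(u)-F(w).$$

This function is concave and $2$-Lipschitz, and it is nondecreasing by superadditivity. Moreover, $\psi(0)=0$ and $\psi(1)=\mu(u,w)$.

Suppose that $K$ realizes $(u,w,s)$ with $s\le2$. By (1) and homogeneity, $R(su+w,K)\le9\eta$. The inequality $F(s'u+w)\le\ell(s'u+w,K)$ then gives

$$\psi(s')\le\psi(s)+(s'-s)R(u,K)+9\eta\qquad(s'\ge0).\tag{11}$$

For (a), take $s=ck/L$ and $s'=s\pm c/L$, and sum over $k$. The sums telescope to

$$\psi(c+c/L)-\psi(c/L)-\frac9L\le\frac cL\sum_kR(u,K_k)\le\psi(c)+\frac9L .$$

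Now use $\psi(c+c/L)\ge\psi(1)$, $\psi(c/L)\le2c/L$ and $\psi(c)\le c\psi(1)$, and divide by $c$.

For (b), take $s=1/L$ and $s'=1$ in (11). This gives $\mu(u,w)\le2/L+R(u,K)+9\eta$, and $9\eta\le1/L$. ∎

*Proof of Lemma 5.* Let $u=0^n$, $w=10^{n-1}$ and $\mu=\mu(u,w)$. By (2), each of $\rho_{K_\pm}$ is within $\eta$ of a mixture of $u$ and $w$ whose weights are at least $1/(1+e^2)>1/9$.

Let $\sigma=qu+(1-q)w$ be the mixture for $K_-$. Superadditivity gives

$$F(u+w)\ge F(\sigma)+(1-q)F(u)+qF(w).$$

Together with (1), this yields

$$qR(u,K_-)+(1-q)R(w,K_-)=R(\sigma,K_-)+F(\sigma)-qF(u)-(1-q)F(w)\le3\eta+\mu .$$

Each of the two regrets on the left is therefore at most $9\mu+27\eta$. Since $R(\cdot,K_-)$ is convex and $2$-Lipschitz,

$$\gamma\le R(\rho_{K_+},K_-)\le9\mu+29\eta .\qquad\blacksquare$$

## B Monotone losses: proof of Lemma 8

Put $\epsilon=1/(1000nb^2)$ and $\tau=27b\epsilon^2$. Fix $z$. Let $v=\sinh a$ and $v'=\sinh a'$ both be balanced with $z$, with $|a-a'|\le\epsilon$. We first show that

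$$f(z,v')\le e^\tau\big(f(z,v)+21/L\big).\tag{12}$$

On qubit $i$, we have $Q_v=\xi_a\xi_a^{\mathsf T}$ with $\xi_a=(e^{-a/2},-e^{a/2})^{\mathsf T}$. Also,

$$\|\xi_a-\xi_{a'}\|^2\le\epsilon^2\|\xi_a\|^2=2\epsilon^2\langle v\rangle .$$

The inequality $\xi_a\xi_a^{\mathsf T}\preceq2\xi_{a'}\xi_{a'}^{\mathsf T}+2\|\xi_a-\xi_{a'}\|^2I$ therefore gives

$$2Q_{v'}-Q_v\succeq-4\epsilon^2\langle v\rangle I.\tag{13}$$

For $1/L\le s\le1$, set

$$K=K(s,g_0,v),\qquad K'=K(se^\tau,2g_0,v'),\qquad K^*=K+\epsilon^{-2}(K'-K).$$

Then $K'$ lies on the segment from $K$ to $K^*$, and

$$K^*=bP+(\log s+27b)N+(1+\epsilon^{-2})g_0(I-N)Q_z+g_0N\big(Q_v+\epsilon^{-2}(2Q_{v'}-Q_v)\big).$$

Its coefficients are $O(\Delta b+b\epsilon^{-2})=O(n^2b^5)$, so it lies in the model.

We have $g_0\langle v\rangle\le6b$ and $\log s\ge-b$. By (13), $K^*\succeq bP+2bI$ in the sector $N=1$. In the sector $N=0$, the state $u_z$ has energy zero, and exciting qubit $i$ costs at least $b$. Hence

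$$\operatorname{Tr}e^{-K^*}\le(1+e^{-b})^{n-1}+2e^{-2b}(1+e^{-b})^{n-2}\le(1+e^{-b})^n .$$

By (2), $\|\rho_{K^*}-u_z\|_1\le\eta$. Monotonicity for the target $K^*$ now gives

$$R(u_z,K')\le R(u_z,K)+3\eta .$$

Averaging over $s=k/L$ and applying (6) and Lemma 4(a) proves (12). Exchanging $x$ and $y$ gives the same bound for a step in the first argument.

Now use coordinates $(\operatorname{arsinh}z,\operatorname{arsinh}v)$. Any two of the points $(\pm b,\pm b)$ are joined through the origin by $4b/\epsilon$ steps of length $\epsilon$, following staircases along the diagonals. The absolute values of the two coordinates always differ by at most $\epsilon$, so every step is balanced.

The factors in (12) multiply to $e^{108b^2\epsilon}=e^{0.108/n}$. The additive errors sum to $O(b/(\epsilon L))=O(nb^3/L)$. By (4), passing from the two endpoints to the corners costs a further $O(1/\sinh b)=O(L^{-3})$. ∎

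## C Computational hardness: proof of Theorem 10

### C.1 The hard instances

When $\beta=O(\log n)$, a unique ground state need not dominate the Gibbs state, because there may be exponentially many low excitations. We suppress them with the expander and majority argument of [17].

We use the Margulis–Gabber–Galil expanders [18]. For every perfect square $r$, one can construct in polynomial time a graph on $r$ vertices, of absolutely bounded degree, in which every set $S$ with $|S|\le r/2$ has at least $\alpha|S|$ outgoing edges. Here $\alpha>0$ is an absolute constant.

**Lemma 12.** *From a Boolean circuit, one can construct in polynomial time a connected graph $G$ on $n$ vertices, a string $x$, and a multilinear quadratic polynomial $E:\{0,1\}^n\to\mathbb Z$ whose quadratic terms lie on edges of $G$. The degree of $G$ and the magnitudes of the nonconstant coefficients are bounded by absolute constants $\Delta_0$ and $c_0$. Moreover, $E(x)=0$, and:*

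- *if the circuit is satisfiable, then $\min E\le-1$;*
- *otherwise, $\sum_ve^{-2bE(v)}\le(1+e^{-b})^n$ for every $b\ge2$.*

*Proof.* By taking the AND of the output with a new input, we may assume that the all-zero input is rejected. Build one circuit of NAND and NOT gates, with fan-out at most two, that computes both the given output $o_1$ and the OR $o_2$ of all inputs.

Assign a bit to each of its $n_0$ wires. A NAND gate with inputs $a,a'$ and output $c$ receives the standard penalty $aa'+(3-2a-2a')(1-c)$. A NOT gate receives $(a+c-1)^2$. Each penalty is zero if the gate is obeyed and at least one otherwise. Put

$$E_0=3\sum_{\text{gates}}\text{penalty}+o_2-2o_1 .$$

The graph joining wires that share a gate is connected and has bounded degree. Flipping one bit changes $E_0$ by at most an absolute constant $c_1$.

The computation $x_0$ on the zero input has $E_0(x_0)=0$. A satisfying computation has $E_0=-1$. If there is none, every string other than $x_0$ has $E_0\ge1$.

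Take $r$ copies of these bits, indexed by the vertices of an expander with $n_0\le r\le4n_0$, and let $n=rn_0$. With $\lambda=\lceil(c_1+1)/\alpha\rceil$, define

$$E(v)=\sum_{q=1}^rE_0\big(v^{(q)}\big)+\lambda\sum_{k=1}^{n_0}\sum_{q\sim q'}\big(v_k^{(q)}-v_k^{(q')}\big)^2 .$$

Let $G$ consist of the gate edges in each copy and the expander edges for each wire. Let $x$ repeat $x_0$ in every copy. Repeating a satisfying computation gives $E=-r$, which proves the first case.

For any $v$, let $\bar v\in\{0,1\}^{n_0}$ be its wire-by-wire majority, and let $d(v)$ count the bits that disagree with their majority. The first sum in $E$ is at least $rE_0(\bar v)-c_1d(v)$. By expansion, the second is at least $\lambda\alpha\,d(v)$. Hence

$$E(v)\ge rE_0(\bar v)+d(v).$$

In the unsatisfiable case, it follows that

$$\sum_ve^{-2bE(v)}\le\big(1+2^{n_0}e^{-2br}\big)(1+e^{-2b})^n\le(1+e^{-2b})^{n+2}\le(1+e^{-b})^n .$$

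The last step uses $n\ge2$ and $(1+e^{-2b})^2\le1+e^{-b}$ for $b\ge2$. ∎

### C.2 A lower configuration forces regret

**Lemma 13.** *Let $G,x,E$ be as in Lemma 12, with $\min E\le-1$, and put $K_0=2bE$. For a $p$-admissible loss and sufficiently large $n$,*

$$R(x,K_0)\ge\gamma/19-4/L .$$

*Proof.* Write $x^S$ for $x$ with the bits in $S$ flipped, and $e(S,T)$ for the number of edges between disjoint sets $S$ and $T$. Since $E$ is quadratic and $E(x)=0$,

$$\big|E(x^{S\cup T})-E(x^S)-E(x^T)\big|\le c_0\,e(S,T).\tag{14}$$

Choose a minimizer of $E$, and split the set where it differs from $x$ into connected components. By (14), their energies add. Some component $W$ therefore has $E(x^W)\le-1$.

Minimality also gives $E(x^T)\ge E(x^W)$ for every $T\subseteq W$. Applying (14) to $S\subseteq W$ and $T=W\setminus S$, we obtain

$$E(x^S)\le c_0\,e(S,W\setminus S).$$

Let $y=x^W$, and form $P$ and $N$ for the connected pair $(x,y)$. Each flip outside $W$ changes $E$ by at most a constant. Hence $E\preceq c_2P$ for an absolute constant $c_2$. Now $P\ge1$ away from $x$ and $y$, while $E(x)=0$ and $E(y)\le-1$. It follows that

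$$E\preceq(c_2+1)P-N .$$

Define

$$K_1=(c_2+2)bP-(\log L)N,\qquad K^*=2K_1-K_0 .$$

Both have coefficients $O(b)$. The Hamiltonian $K^*$ vanishes at $x$ and satisfies

$$K^*\succeq2bP+2(b-\log L)N\succeq b(P+N).$$

By (F1), $\|\rho_{K^*}-x\|_1\le\eta$.

The Hamiltonian $K_1$ is the midpoint of $K_0$ and $K^*$. Under (A), convexity and consistency give $\ell^*(K_1)\le\ell^*(K_0)+\tfrac32\eta$. Under (B), monotonicity gives the same bound. Replacing $\rho_{K^*}$ by $x$ yields

$$R(x,K_1)\le R(x,K_0)+4\eta .$$

Finally, (F2) gives $R(x,K_1)\ge\gamma/19-3/L$, and $4\eta\le1/L$. ∎

### C.3 The reduction

Given a circuit, pad it if necessary so that $n$ is sufficiently large, and apply Lemma 12. Put $K_0=2bE$ and $K_x=b\sum_kN_k$. Both are diagonal and have coefficients $O(b)$. Consider

$$T=\ell(x,K_0)-\ell(x,K_x)=R(x,K_0)-R(x,K_x).$$

By (2) and (1), $0\le R(x,K_x)\le3\eta$.

If the circuit is unsatisfiable, Lemma 12 and (2) give $\|\rho_{K_0}-x\|_1\le\eta$. By (1), $T\le3\eta$.

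If the circuit is satisfiable, Lemma 13 gives

$$T\ge\gamma/19-4/L-3\eta\ge n^{-p}/20 .$$

Estimate each of the two loss values to error $n^{-p}/100$. Comparing their difference with $n^{-p}/40$ decides satisfiability. Replacing the data $x$ by the product Gibbs state $\rho_{K_x}$ changes $T$ by at most $2\eta$, and the same test works. This proves Theorem 10. ∎
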